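# CONTROL PROBLEMS WITH CONVEX EPIGRAPHS. A NECESSARY AND SUFFICIENT CONDITION

Claude

*Autonomous unpublished manuscript*

A criterion for the convexity of Kryazhimskii's "epigraph" is established for feasible finite-horizon control problems with a free right endpoint, a closed convex state set, and standard growth and velocity-convexity properties. The epigraph is convex if and only if the Bellman function is convex in the state and, at almost every instant, the minimized Hamiltonian is convex in the state for every slope of the Bellman function. In this case an exact penalty for the state equation makes the problem fully convex. For compact state sets the criterion reduces to joint convexity of the Lagrangian. For unbounded ones it does not, and examples with explicit critical horizons are given. Kryazhimskii's curvature inequality for a bilinear system is shown to be necessary under nondegeneracy assumptions.

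**Keywords:** nonconvex optimal control, hidden convexity, extremal shift, bilinear systems

## 1. Introduction

This paper determines which problems of the form

$$\begin{aligned}&\text{minimize } J(x)=\int_T\omega(t,u(t),z(t))\,dt,\\ &x=(u(\cdot),z(\cdot))\in X,\\ &F(x)=0,\end{aligned}\tag{1}$$

where

$$F(x)(t)=z(t)-\bar z-\int_{t_0}^t f(\tau,u(\tau),z(\tau))\,d\tau\quad(t\in T=[t_0,\vartheta]),$$

have convex epigraphs in the sense of (Kryazhimskii, 2001). The set $X$ consists of all pairs in which $u(\cdot)$ is measurable with values in a compactum $U\subset\mathbb R^m$, and $z(\cdot)$ is square integrable with values in a closed convex set $Z\subset\mathbb R^n$. The *epigraph* is the set

$$E=\{(F(x),r):\ x\in X,\ J(x)\le r<\infty\}\subset L^2(T,\mathbb R^n)\times\mathbb R.$$

The following assumptions are in force throughout:

(i) $f$ and $\omega$ are measurable in $t$ and continuous in $(u,z)\in U\times Z$, $|f(t,u,z)|\le\kappa(1+|z|)$, and $\omega$ is nonnegative and bounded on bounded sets;

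(ii) the set $\{(f(t,u,z),r):\ u\in U,\ r\ge\omega(t,u,z)\}$ is convex for all $t\in T$ and $z\in Z$;

(iii) problem (1) has a feasible element.

A cost bounded from below is made nonnegative by adding a constant. Assumption (ii) holds if $U$ is convex, $f$ is affine in $u$ and $\omega$ is convex in $u$.

Convexity of $E$ is the main hypothesis under which the iterative method of (Kryazhimskii, 2001) finds global solutions. That paper verifies it for one bilinear system with a compact $Z$. The verification treats each instant separately, and amounts to showing that the finite-dimensional sets

$$E(t)=\{(z,f(t,u,z),r):\ z\in Z,\ u\in U,\ r\ge\omega(t,u,z)\}$$

are convex. However, $F$ and $J$ contain integrals, and integration often creates convexity. We therefore ask whether $E$ can be convex when the sets $E(t)$ are not, and exactly when this happens.

In Section 2 we state the answer (Theorem 1). Convexity of $E$ concerns an infinite-dimensional family of perturbed problems, whereas the criterion involves only the Hamiltonian and the Bellman function of the unperturbed system. The condition on the Hamiltonian is the one in Arrow's sufficient optimality test (Arrow and Kurz, 1970), imposed on a particular set of adjoint vectors.

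The closest earlier results describe sufficient structures. These are jointly convex Lagrangians (Rockafellar, 1970; Rockafellar and Wolenski, 2000) and convex monotone dynamics (Keller-Ressel *et al.*, 2010; Rantzer and Bernhardsson, 2014; Kircher and Zhang, 2019). For finitely many constraints, a topological sufficient condition is given in (Chandrasekaran *et al.*, 2025). Necessary conditions are known for related properties, namely, convexity of an uncontrolled flow (Keller-Ressel *et al.*, 2010) and preservation of convexity by parabolic equations (Lions and Musiela, 2006). We know of no earlier necessary and sufficient condition for the convexity of $E$.

In Section 3 we prove necessity, using needle variations of the right-hand side of the constraint. In Section 4 we prove sufficiency by a feedback construction. It adapts Krasovskii's extremal shift (Krasovskii and Subbotin, 1988) in its regularized form (Osipov and Kryazhimskii, 1995). The additional element is a projection onto the slopes of the Bellman function.

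In Section 5 we deduce that for a compact $Z$, or a cost superlinear in $z$, the epigraph is convex if and only if almost all $E(t)$ are. We then show that this fails for $Z=\mathbb R^n$ and costs of linear growth. In Section 6 we treat bilinear systems with compact state sets and obtain the exact form of Kryazhimskii's condition.

## 2. Slopes of the Bellman Function. Convexity Criterion

We write $Z_R=\{z\in Z: |z|\le R\}$. Standard facts on normal integrands and measurable selections (Rockafellar and Wets, 1998, Ch. 14) are used without comment.

Let $[s,s']\subset T$ and $w\in L^2([s,s'],\mathbb R^n)$. A pair consisting of a measurable $U$-valued $u(\cdot)$ and a square integrable $Z$-valued $z(\cdot)$ is called a *$w$-process* on $[s,s']$ if

$$z(t)=w(t)+y(t)\ \text{ a.e.},\qquad y(t)=\int_s^t f(\tau,u(\tau),z(\tau))\,d\tau.$$

By Gronwall's lemma,

$$|y(t)|\le C\,(1+|w|_{L^1}),\tag{2}$$

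where $C$ depends only on $\kappa$ and $T$.

For $s<\vartheta$, let $V_s(w)\in[0,\infty]$ be the infimum of $\int_s^\vartheta\omega\,dt$ over the $w$-processes on $[s,\vartheta]$, and let $V=V_{t_0}$. We identify a vector $\zeta\in\mathbb R^n$ with a constant function. A $\zeta$-process is an ordinary control process that starts at $\zeta$ and stays in $Z$; we take its state to be continuous. The *Bellman function* is

$$S(s,\zeta)=V_s(\zeta)\quad(s<\vartheta).$$

We put $S(\vartheta,\zeta)=0$ for $\zeta\in Z$ and $S(\vartheta,\zeta)=\infty$ otherwise. Each $S(t,\cdot)$ is infinite outside $Z$ and, by (iii), finite somewhere. In particular, $\bar z\in Z$.

The *slope set* of a function $g:\mathbb R^n\to(-\infty,\infty]$ is the closure of the set of all $p$ for which $g(z)-\langle p,z\rangle$ is bounded from below. We denote by $P(t)$ the slope set of $S(t,\cdot)$. It is closed and convex, and it contains $0$.

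We call $g$ *convex at infinity* if, whenever $\rho\ge0$ and $g(z)-\langle p,z\rangle+\rho|z|$ is bounded from below, the distance from $p$ to the slope set of $g$ is at most $\rho$.

**Remark 1.** Let $g$ be convex and finite somewhere, and let $g(z)\ge\alpha+\langle p,z-z_0\rangle-\rho|z-z_0|$ for all $z$. By the separation theorem, an affine function lies between the two sides. Hence $g(z)\ge\alpha+\langle p',z-z_0\rangle$ for some $p'$ with $|p'-p|\le\rho$. In particular, $g$ is convex at infinity.

The Lagrangian and the minimized Hamiltonian are

$$L(t,z,v)=\inf\{r:(z,v,r)\in E(t)\},\qquad H(t,z,p)=\min_{u\in U}\,[\omega(t,u,z)+\langle p,f(t,u,z)\rangle].$$

The function $L$ is a nonnegative normal integrand whose epigraph is $E(t)$. By (ii) it is convex in $v$. Therefore, for $z\in Z$,

$$H(t,z,p)=\min_v\,[L(t,z,v)+\langle p,v\rangle],\qquad L(t,z,v)=\sup_{p\in\mathbb R^n}[H(t,z,p)-\langle p,v\rangle].\tag{3}$$

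Measurable selection of controls gives

$$V_s(w)=\inf\int_s^\vartheta L(t,w(t)+y(t),\dot y(t))\,dt,\tag{4}$$

where $y$ runs over the absolutely continuous functions with $y(s)=0$.

**Lemma 1.** *The following statements hold:*

(a) *$V_s$ is lower semicontinuous on $L^2$, and the infimum defining it is attained whenever it is finite;*

(b) *the multifunction $P(\cdot)$ is Lebesgue measurable;*

(c) *if $e$ is an outward normal vector to $P(t)$ at some point, then $Z+e\subset Z$.*

*Proof.* (a) Let $w_j\to w$ in $L^2$, and take $w_j$-processes with bounded costs. By (2) and (i), the functions $\dot y_j$ are bounded in $L^2$. Along a subsequence, $y_j\to y$ uniformly and $\dot y_j\to\dot y$ weakly. The integral of a nonnegative normal integrand that is convex in $v$ is sequentially lower semicontinuous under strong $L^1$ convergence of $z(\cdot)$ and weak $L^1$ convergence of $v(\cdot)$ (Ioffe, 1977). Both claims now follow from (4).

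(b) We first check that $S$ is lower semicontinuous. This is clear at $s=\vartheta$. Let $(s_j,\zeta_j)\to(s,\zeta)$, where $s<\vartheta$ and $S(s_j,\zeta_j)<\infty$. Restrict the optimal $\zeta_j$-processes to $[s,\vartheta]$, or extend them to this interval by a constant control and the constant state $\zeta_j$. We obtain $w_j$-processes with $w_j\to\zeta$ uniformly, and the costs change by $o(1)$. Thus (a) applies.

It follows that $\min_{|z|\le k}[S(t,z)-\langle p,z\rangle]$ is lower semicontinuous in $(t,p)$ for each $k$. Hence the pairs $(t,p)$ for which $S(t,\cdot)-\langle p,\cdot\rangle$ is bounded from below form a Borel set. For an open $O$, the set $\{t:P(t)\cap O\ne\emptyset\}$ is then the projection of a Borel set, and so is Lebesgue measurable.

(c) Let $Z$ lie in a half-space $\langle b,z\rangle\le\beta$. Since $S(t,\cdot)$ is infinite outside $Z$, we have $P(t)+b\subset P(t)$. Therefore $\langle b,e\rangle\le0$. As $Z$ is the intersection of such half-spaces, $Z+e\subset Z$. ∎

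**Remark 2.** By Lemma 1, $E=\{(w-\bar z,r):V(w)\le r<\infty\}$. Thus $E$ is convex if and only if $V$ is. By the Fenchel–Moreau theorem, this means that problem (1) has no Lagrangian duality gap, whatever element of $L^2$ replaces $0$ in the constraint.

We now restrict the supremum in (3) to the slope set:

$$\hat L(t,z,v)=\sup_{p\in P(t)}[H(t,z,p)-\langle p,v\rangle]\quad(z\in Z),\tag{5}$$

and put $\hat L=\infty$ for $z\notin Z$. This is a normal integrand, and $0\le\hat L\le L$. Let $\hat V_s$ be defined by (4) with $\hat L$ in place of $L$.

**Remark 3.** Let $\sigma(t,\cdot)$ be the support function of $P(t)$. By (ii) and the minimax theorem,

$$\hat L(t,z,v)=\min_{u\in U}\,[\omega(t,u,z)+\sigma(t,f(t,u,z)-v)]\quad(z\in Z).$$

Thus $\hat V_s$ is the value of a problem in which the state equation may be violated at a sublinear price.

**Condition H.** For almost every $t\in T$, the function $H(t,\cdot,p)$ is convex on $Z$ for all $p\in P(t)$.

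**Theorem 1.** *Under assumptions (i)–(iii), the following statements are equivalent:*

(a) *the epigraph $E$ is convex;*

(b) *Condition H holds and $S(t,\cdot)$ is convex for every $t\in T$;*

(c) *Condition H holds and $S(t,\cdot)$ is convex at infinity for every $t\in T$;*

(d) *$\hat L(t,\cdot,\cdot)$ is convex for almost every $t$, and $V_s=\hat V_s$ for every $s\in[t_0,\vartheta)$.*

Statement (c) is the convenient one in applications, because it depends only on the behavior of $S$ for large $|z|$. The proof occupies Sections 3 and 4.

**Remark 4.** Neither half of (b) implies the other.

Let $T=[0,1]$, $Z=[-1,1]$, $f=0$ and $\omega=1+(2t-1)z^2$. Then $S(t,z)=(1-t)(1+tz^2)$ is convex on $Z$, but Condition H fails for $t<1/2$.

Now let $Z=\mathbb R^2$, $f=(-|z^{(2)}|,0)$ and $\omega=\max\{z^{(1)},0\}$. For $t<\vartheta$ and fixed $z^{(1)}$, we have $S(t,z)\to0$ as $z^{(2)}\to\pm\infty$. Hence $P(t)=\{0\}$ and Condition H holds. But $S(t,(1,0))>0$, so $S(t,\cdot)$ is not convex.

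## 3. Necessity. Needle Variations of the Right-Hand Side

In this section we show that (a) implies (c). For $s\in(t_0,\vartheta)$, let $w\oplus\zeta$ be the function equal to $w$ on $[t_0,s]$ and to the constant $\zeta$ on $(s,\vartheta]$. Splitting a process at $s$ gives

$$V(w\oplus\zeta)=\inf\Big[\int_{t_0}^s\omega\,dt+S(s,\zeta+y(s))\Big],\tag{6}$$

where the infimum is over the $w$-processes on $[t_0,s]$.

**Lemma 2.** *If $E$ is convex, then $S(s,\cdot)$ is convex at infinity for every $s\in T$.*

*Proof.* For $s=t_0$ and $s=\vartheta$, the function is convex. Let $t_0<s<\vartheta$. The function $g(\zeta)=V(\bar z\oplus\zeta)$ is convex and finite at $\bar z$.

Suppose that $S(s,z)-\langle p,z\rangle+\rho|z|$ is bounded from below. By (6) and (2), so is $g(\zeta)-\langle p,\zeta\rangle+\rho|\zeta|$. By Remark 1, $g$ has an affine minorant with a slope $p'$ such that $|p'-p|\le\rho$. Substituting one fixed $\bar z$-process into (6), we get $g(\zeta)\le\text{const}+S(s,\zeta+y(s))$ for all $\zeta$. Hence $p'\in P(s)$. ∎

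The next proof must allow for nonunique optimal processes, which may jump when $w$ is varied. We therefore let $w$ visit many points during a short interval, and choose the variation only after the optimal response to this $w$ has been fixed.

**Lemma 3.** *If $E$ is convex, then Condition H holds.*

*Proof.* For every natural $R$, the map $t\mapsto(f(t,\cdot,\cdot),\omega(t,\cdot,\cdot))$ is Bochner integrable with values in $C(U\times Z_R,\mathbb R^{n+1})$. Almost every $s\in(t_0,\vartheta)$ is a Lebesgue point of all these maps. Fix such an $s$. For all $p$ and $R$,

$$\int_{s-\varepsilon}^s\max_{z\in Z_R}|H(t,z,p)-H(s,z,p)|\,dt=o(\varepsilon).\tag{7}$$

Since $H$ is continuous in $p$, it suffices to consider a $p$ for which $\alpha=\inf_z[S(s,z)-\langle p,z\rangle]$ is finite.

Put $h=H(s,\cdot,p)$ on $Z$ and $h=\infty$ outside $Z$. Let

$$G=\{z\in Z:\ 2h(z)\le h(z+\xi)+h(z-\xi)\text{ for all }\xi\in\mathbb R^n\}.$$

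It is enough to prove that $G$ is dense in $Z$. Indeed, continuity then gives the midpoint inequality for any two points of the relative interior of $Z$, and hence the convexity of $h$ on $Z$.

*Step 1.* We call the integral of $\omega+\langle p,f\rangle$ along a process its *tilted cost*. Let $W(w)$ be the infimum of the tilted cost over the $w$-processes on $[t_0,s]$. By (2), $W>-\infty$. By (6),

$$W(w)+\alpha=\inf_\zeta\,[V(w\oplus\zeta)-\langle p,\zeta\rangle].$$

Therefore $W$ is convex.

*Step 2.* Let $\mu(\varepsilon)$ be the infimum of the tilted cost over the $\bar z$-processes on $[t_0,s-\varepsilon]$. It is finite. Let $D\subset\mathbb R^n\times[0,\infty)$ consist of all $(y,r)$ for which there are positive $\varepsilon_j\to0$ and $\bar z$-processes on $[t_0,s-\varepsilon_j]$ with

$$y_j(s-\varepsilon_j)\to y,\qquad\text{tilted cost}=\mu(\varepsilon_j)+\varepsilon_j(r+o(1)).\tag{8}$$

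The set $D$ is closed. By (2), it is nonempty and its projection onto $\mathbb R^n$ is bounded.

Take any $a_1,\dots,a_N\in Z$ and $(y^0,r^0)\in D$, and put

$$\Psi(y,r)=r+\frac1N\sum_{i=1}^N h(a_i+y-y^0).$$

This function is lower semicontinuous, has bounded sublevel sets in $D$, and is finite at $(y^0,r^0)$. Let $(y^*,r^*)$ minimize it on $D$. Then the points $z_i=a_i+y^*-y^0$ lie in $Z$. We claim that

$$z_i\in G\quad(i=1,\dots,N).\tag{9}$$

*Step 3.* Let $z_i\pm\xi_i\in Z$ for all $i$. Take processes satisfying (8) for $(y^*,r^*)$. We omit the index $j$. Divide $[s-\varepsilon,s]$ into equal intervals $I_1,\dots,I_N$. Continue each process to $[t_0,s]$ in two ways, using on $I_i$ the constant state $z_i\pm\xi_i$ and a control that minimizes $\omega+\langle p,f\rangle$.

The results are $w^\pm$-processes, where $w^\pm=\bar z$ on $[t_0,s-\varepsilon]$ and $w^\pm=z_i\pm\xi_i-y^*+o(1)$ uniformly on $I_i$. Put $w=(w^++w^-)/2$. The convexity of $W$ and (7) give

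$$W(w)\le\mu(\varepsilon)+\varepsilon\Big[r^*+\frac1{2N}\sum_i\big(h(z_i+\xi_i)+h(z_i-\xi_i)\big)+o(1)\Big].\tag{10}$$

Now take $w$-processes whose tilted costs are at most $W(w)+\varepsilon^2$. By (2), their states and velocities $\dot y$ are uniformly bounded. Their restrictions to $[t_0,s-\varepsilon]$ are $\bar z$-processes. By (10), the tilted costs of these restrictions lie between $\mu(\varepsilon)$ and $\mu(\varepsilon)+O(\varepsilon)$. Along a subsequence, the restrictions therefore satisfy (8) for some $(y',r')\in D$.

On $I_i$ the states then equal $a_i-y^0+y'+o(1)$ uniformly, so $a_i-y^0+y'\in Z$. Using $\omega+\langle p,f\rangle\ge H$ and (7), we obtain

$$W(w)\ge\mu(\varepsilon)+\varepsilon[\Psi(y',r')+o(1)]\ge\mu(\varepsilon)+\varepsilon[\Psi(y^*,r^*)+o(1)].$$

Comparison with (10) yields

$$2\sum_i h(z_i)\le\sum_i[h(z_i+\xi_i)+h(z_i-\xi_i)].$$

Taking all the $\xi_i$ but one equal to zero proves (9).

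*Step 4.* Let $K=\{e:Z+e\subset Z\}$. This is a closed convex cone. Choose $b$ in the relative interior of its dual cone, so that $\langle b,e\rangle>0$ for every $e\in K\setminus(-K)$. Choose a dense sequence $(a_i)$ in $Z$, and points $(y_N^0,r_N^0)\in D$ such that

$$\langle b,y_N^0\rangle\to\sup\{\langle b,y\rangle:(y,r)\in D\}.$$

Apply (9) to $a_1,\dots,a_N$ and $(y^0_N,r^0_N)$. The resulting vectors $e_N=y_N^*-y_N^0$ are bounded, and $a_i+e_N\in G$ for $i\le N$. Let $e$ be an accumulation point of $(e_N)$. Then $Z+e\subset\operatorname{cl}G\subset Z$, so $e\in K$. The choice of $y_N^0$ gives $\langle b,e\rangle\le0$. Hence $-e\in K$ and $Z+e=Z$. Thus $G$ is dense in $Z$. ∎

## 4. Sufficiency. Extremal Shift with Projection

Here we show that, under (c), any trajectory of the penalized problem can be replaced by a true process at no extra cost. Two lemmas are needed. The first says that a short backward step of the adjoint equation nearly preserves the slope sets, whatever function is substituted for the state.

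**Lemma 4.** *Let statement (c) of Theorem 1 hold, and let $R,\eta>0$. There are a constant $M$ and a measurable function $\chi\ge0$ with $\int_T\chi\,dt\le\eta$ that have the following property.*

*Let $[t',t'']\subset T$ have length $\varepsilon>0$, let $p\in P(t'')$ with $|p|\le R$, and let $z(\cdot):[t',t'']\to Z_R$ be measurable. Denote by $\bar p(t)$ the point of $P(t)$ nearest to $p$. Then there is a measurable $q(\cdot)$ with $|q(t)|\le M$ such that, for almost all $t\in[t',t'']$,*

$$H(t,z',\bar p(t))\ge H(t,z(t),\bar p(t))+\langle q(t),z'-z(t)\rangle-\chi(t)\quad(z'\in Z),\tag{11}$$

$$|\bar p(t)-p|\le M\varepsilon,\qquad\operatorname{dist}\Big(p+\int_{t'}^{t''}q(\tau)\,d\tau,\ P(t')\Big)\le M\varepsilon^2.\tag{12}$$

*Proof.* The function $\bar p(\cdot)$ is measurable by Lemma 1, and $|\bar p(t)|\le R$ because $0\in P(t)$.

Let $B$ bound $|H(t,z,p')|$ for $t\in T$, $z\in Z_{R+1}$ and $|p'|\le R$. For $\delta\in(0,1]$, put

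$$\chi(t)=\max\{|H(t,z_1,p')-H(t,z_2,p')|:\ z_1,z_2\in Z_{R+1},\ |z_1-z_2|\le\delta,\ |p'|\le R\}.$$

By dominated convergence, we can fix $\delta$ so that $\int_T\chi\,dt\le\eta$. Let $\Lambda=2B/\delta$. For almost all $t$ and all $z'\in Z$,

$$H(t,z',\bar p(t))\ge H(t,z(t),\bar p(t))-\chi(t)-\Lambda|z'-z(t)|.$$

If $|z'-z(t)|\le\delta$, this follows from the definition of $\chi$. Otherwise it follows from convexity along the segment joining $z(t)$ to $z'$. By Remark 1, there is a $q(t)$ with $|q(t)|\le\Lambda$ satisfying (11). It suffices to require (11) for a countable dense set of $z'$, so $q(\cdot)$ can be chosen measurable.

Put $\psi(t)=p+\int_t^{t''}q(\tau)\,d\tau$. Fix $s\in[t',t'')$, and let $(\tilde u,\tilde z)$ be any $\zeta$-process on $[s,\vartheta]$. Along it, $|\tilde z|$ and $|f|$ do not exceed $C_0(1+|\zeta|)$, where $C_0$ depends only on $\kappa$ and $T$. Integration by parts gives

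$$\int_s^{t''}\omega\,dt+\langle p,\tilde z(t'')\rangle=\langle\psi(s),\zeta\rangle+\int_s^{t''}\big[\omega+\langle\psi,f\rangle-\langle q,\tilde z\rangle\big]dt.$$

By (11), $\omega+\langle\bar p,f\rangle-\langle q,\tilde z\rangle\ge-3B-\Lambda R$.

Let $p''$ be the slope of an affine minorant of $S(t'',\cdot)$. The cost on $[t'',\vartheta]$ is at least $\langle p'',\tilde z(t'')\rangle$ minus a constant. Combining these estimates, we get

$$S(s,\zeta)\ge\langle\psi(s),\zeta\rangle-C_0\Big(|p-p''|+\int_s^{t''}|\psi-\bar p|\,dt\Big)|\zeta|-c,$$

with $c$ independent of $\zeta$. Since $S(s,\cdot)$ is convex at infinity and $p''$ can be taken arbitrarily close to $p$,

$$\operatorname{dist}(\psi(s),P(s))\le C_0\int_s^{t''}|\psi-\bar p|\,dt.\tag{13}$$

We use (13) twice. All constants below depend only on $R$, $\Lambda$, $C_0$ and $T$. The integrand is bounded, and $|\psi(s)-p|\le\Lambda\varepsilon$. Hence $|\bar p(s)-p|=\operatorname{dist}(p,P(s))=O(\varepsilon)$ for every $s$. Consequently, the integrand in (13) is $O(\varepsilon)$, and (13) with $s=t'$ gives the second estimate in (12). ∎

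**Lemma 5.** *If statement (c) of Theorem 1 holds, then $V_s=\hat V_s$ for all $s\in[t_0,\vartheta)$.*

*Proof.* We know that $\hat V_s\le V_s$. Take $w\in L^2$ and an absolutely continuous $\hat y$ with $\hat y(s)=0$. Put $\hat z=w+\hat y$ and $\hat v=d\hat y/dt$, and suppose that

$$\hat I=\int_s^\vartheta\hat L(t,\hat z,\hat v)\,dt<\infty.$$

We must show that $V_s(w)\le\hat I$.

We may assume that $\hat z$ and $\hat v$ are bounded and that $\hat z$ takes values in $Z$. Indeed, fix $u_0\in U$, and replace $(\hat z,\hat v)$ by $(\bar z,f(t,u_0,\bar z))$ wherever $|\hat z|+|\hat v|>j$ or $\hat z\notin Z$. As $j\to\infty$, the corresponding functions $w_j$ tend to $w$ in $L^2$ and the integrals tend to $\hat I$. Lemma 1(a) permits passing to the limit.

Fix $\eta>0$ and a uniform partition $s=\tau_0<\dots<\tau_N=\vartheta$ with step $\varepsilon$. We construct a process recursively, starting from $y(s)=0$. Given $y(\tau_k)$, put

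$$d_k=y(\tau_k)-\hat y(\tau_k),\qquad p_k=\operatorname{proj}_{P(\tau_{k+1})}(d_k/\eta),\qquad e_k=d_k-\eta p_k.\tag{14}$$

On $[\tau_k,\tau_{k+1})$, put

$$z(t)=\hat z(t)+e_k,\qquad u(t)\in\operatorname*{argmin}_{u\in U}\,[\omega(t,u,z(t))+\langle p_k,f(t,u,z(t))\rangle],\tag{15}$$

and $\dot y=f(t,u,z)$. The vector $e_k$ is normal to $P(\tau_{k+1})$ at $p_k$. Hence $z(t)\in Z$ by Lemma 1(c).

Since $0\in P(\tau_{k+1})$, we have $\langle e_k,p_k\rangle\ge0$. Thus $|e_k|\le|d_k|$ and $\eta|p_k|\le|d_k|$. By (i), $|d_{k+1}-d_k|\le C_1\varepsilon(1+|d_k|)$. It follows that $d_k$, $z(t)$ and $\dot y(t)$ are bounded by a constant $C_2$ independent of $\eta$ and $\varepsilon$.

On each interval of the partition, apply Lemma 4 with $R=\max\{C_2,C_2/\eta\}$ and $p=p_k$. From now on, the constants in $O(\cdot)$ may depend on $\eta$, but not on $\varepsilon$ or $k$.

Introduce the Lyapunov function

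$$\varphi(t,d)=\max_{p\in P(t)}\Big[\langle p,d\rangle-\frac\eta2|p|^2\Big]\ge0.$$

The maximizer is the projection of $d/\eta$ onto $P(t)$. It is also the gradient of $\varphi(t,\cdot)$, and it is Lipschitz in $d$ with constant $1/\eta$. Therefore, by (15) and the first estimate in (12),

$$\begin{aligned}\varphi(\tau_{k+1},d_{k+1})-\varphi(\tau_{k+1},d_k)&=\langle p_k,d_{k+1}-d_k\rangle+O(\varepsilon^2)\\&=\int_{\tau_k}^{\tau_{k+1}}\big[H(t,z,\bar p)-\langle\bar p,\hat v\rangle-\omega(t,u,z)\big]dt+O(\varepsilon^2).\end{aligned}\tag{16}$$

By the second estimate in (12), $P(\tau_k)$ contains a point $p'=p_k+\int_{\tau_k}^{\tau_{k+1}}q\,dt+O(\varepsilon^2)$. We substitute it into the definition of $\varphi(\tau_k,d_k)$, and then use (11) with $z'=\hat z(t)$:

$$\begin{aligned}\varphi(\tau_k,d_k)-\varphi(\tau_{k+1},d_k)&\ge\langle p'-p_k,e_k\rangle-\frac\eta2|p'-p_k|^2\\&\ge\int_{\tau_k}^{\tau_{k+1}}\big[H(t,z,\bar p)-H(t,\hat z,\bar p)-\chi\big]dt-O(\varepsilon^2).\end{aligned}\tag{17}$$

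Subtract (17) from (16). Since $\bar p(t)\in P(t)$, definition (5) gives

$$\varphi(\tau_{k+1},d_{k+1})-\varphi(\tau_k,d_k)\le\int_{\tau_k}^{\tau_{k+1}}\big[\hat L(t,\hat z,\hat v)-\omega(t,u,z)+\chi\big]dt+O(\varepsilon^2).$$

We have $\varphi(s,0)=0$ and $\hat L\ge0$. Summation yields

$$\varphi(\tau_k,d_k)+\int_s^{\tau_k}\omega(t,u,z)\,dt\le\hat I+\eta+O(\varepsilon)\quad(k=0,\dots,N).$$

Moreover, $\langle e_k,p_k\rangle\ge0$ implies

$$\frac\eta2|p_k|^2\le\varphi(\tau_{k+1},d_k)=\varphi(\tau_{k+1},d_{k+1})+O(\varepsilon).$$

Hence, for a sufficiently small $\varepsilon\le\eta$,

$$\int_s^\vartheta\omega(t,u,z)\,dt\le\hat I+2\eta,\qquad|\eta p_k|^2\le2\eta(\hat I+2\eta).$$

The pair $(u,z)$ is a $w_\eta$-process for $w_\eta=z-y$. On $[\tau_k,\tau_{k+1})$,

$$w_\eta(t)-w(t)=-\eta p_k+d_k-(y(t)-\hat y(t)).$$

The Lipschitz constant of $y-\hat y$ is bounded independently of $\eta$, so $w_\eta\to w$ uniformly as $\eta\to0$. By Lemma 1(a), $V_s(w)\le\hat I$. ∎

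*Proof of Theorem 1.* Lemmas 2 and 3 show that (a) implies (c). Under (c), the function $\hat L(t,\cdot,\cdot)$ is a supremum of convex functions for almost every $t$, and Lemma 5 gives (d). Under (d), each $V_s=\hat V_s$ arises from a convex functional of $(w,y)$ by minimization in $y$, and so is convex. This gives (a), as well as the convexity of every $S(t,\cdot)$. Thus (a), (c) and (d) are equivalent and imply (b). Finally, (b) implies (c) by Remark 1. ∎

**Remark 5.** The method of (Kryazhimskii, 2001) requires recovering an element of $X$ from a convex combination of points of $E$. The feedback (14), (15) does this to any accuracy. One takes for $\hat z$ and $\hat v$ the corresponding combinations of the states and of the velocities $f$. If $P(t)=\mathbb R^n$, then $e_k=0$ and the control minimizes $\langle d_k,f\rangle+\eta\omega$, which is the usual regularized extremal shift.

## 5. Growth at Infinity. Absence and Presence of Hidden Convexity

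Rapid growth of the Bellman function enlarges its slope set, and so makes Condition H more restrictive.

**Theorem 2.** *Let (i)–(iii) hold, and let $S(t,z)/|z|\to\infty$ as $|z|\to\infty$ for almost every $t$. Then $E$ is convex if and only if $E(t)$ is convex for almost every $t$. The growth hypothesis is satisfied if $Z$ is compact, and also if $\omega(t,u,z)/|z|\to\infty$ uniformly in $(t,u)$.*

*Proof.* For almost every $t$ we have $P(t)=\mathbb R^n$, so $\hat L=L$ by (3). If $E$ is convex, Theorem 1(d) shows that $E(t)$, the epigraph of $L(t,\cdot,\cdot)$, is convex for almost every $t$. The converse follows from (4).

For a compact $Z$, the function $S(t,\cdot)$ is infinite outside a bounded set. For a superlinear $\omega$, use the bound $1+|z(t)|\ge e^{-\kappa(t-s)}(1+|\zeta|)$, which holds along every $\zeta$-process on $[s,\vartheta]$. ∎

**Remark 6.** A single two-sided constraint can have the same effect. Suppose that $f(t,u,z)-Az$ is bounded, $Z=\{z:|\langle c,z\rangle|\le1\}$, and the pair $(A,c^\top)$ is observable. Along a $\zeta$-process, $z(t)-e^{A(t-s)}\zeta$ is bounded uniformly in $\zeta$. Hence, for $s<\vartheta$, $S(s,\cdot)$ is finite only on a bounded set, and Theorem 2 applies.

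**Remark 7.** If $S(t,\cdot)$ is nondecreasing in each coordinate, then $P(t)$ lies in the nonnegative orthant. Condition H then holds whenever $U$ is convex and $\omega$ and the components of $f$ are convex in $(u,z)$. This is the mechanism of convex monotone systems.

The slope sets can also be bounded. In that case no monotonicity is needed.

**Theorem 3.** *Let (i)–(iii) hold with $Z=\mathbb R^n$. Suppose that $f(t,u,z)-A(t)z$ and $\omega(t,u,z)-\max_{q\in Q}\langle q,z\rangle$ are bounded, where $A(\cdot)$ is bounded and measurable and $Q$ is a convex compactum. Let $\Phi(t,s)$ be the transition matrix of $\dot z=A(t)z$. Then*

$$P(s)=\int_s^\vartheta\Phi(t,s)^\top Q\,dt,\tag{18}$$

*and $E$ is convex if and only if Condition H holds.*

*Proof.* Along every $\zeta$-process on $[s,\vartheta]$, the difference $z(t)-\Phi(t,s)\zeta$ is bounded uniformly in $\zeta$. Therefore $S(s,\zeta)$ differs by a bounded amount from $\int_s^\vartheta\max_{q\in Q}\langle q,\Phi(t,s)\zeta\rangle\,dt$. This is the support function of the Aumann integral in (18). Adding a bounded function affects neither the slope set nor convexity at infinity, so Theorem 1(c) applies. ∎

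**Example 1.** Let $Z=\mathbb R^n$, let $U\subset\mathbb R^n$ be a convex compactum, and consider the network

$$\dot z^{(i)}=-z^{(i)}+\sum_{j=1}^n b_{ij}\tanh z^{(j)}+u^{(i)},\qquad\omega=|u|^2+\sum_{j=1}^n\ln\cosh z^{(j)}.$$

By (18), $P(t)=(1-e^{t-\vartheta})[-1,1]^n$. Up to terms affine in $z$, the Hamiltonian is

$$\sum_j\big[\ln\cosh z^{(j)}+\alpha_j\tanh z^{(j)}\big],\qquad\alpha_j=\sum_i b_{ij}p^{(i)}.$$

The second derivative of the $j$-th term is $(1-2\alpha_j\tanh z^{(j)})/\cosh^2z^{(j)}$. It is nonnegative everywhere exactly when $|\alpha_j|\le1/2$. Thus $E$ is convex if and only if

$$\big(1-e^{t_0-\vartheta}\big)\max_j\sum_i|b_{ij}|\le\frac12.$$

The signs of the $b_{ij}$ play no role. If some $b_{ij}\ne0$, then $H(t,\cdot,p)$ is nonconvex for some $p$, and by (3) no set $E(t)$ is convex.

**Example 2.** Let $Z=\mathbb R$, $\beta>0$ and

$$\dot z=uz,\qquad|u|\le\beta,\qquad\omega=\frac{u^2}2+\int_0^z\arctan\xi\,d\xi.$$

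The control $u=-\beta$ minimizes $|z(t)|$ at all times, and the control cost is bounded. Hence

$$\lim_{|\zeta|\to\infty}\frac{S(t,\zeta)}{|\zeta|}=\rho(t)=\frac\pi{2\beta}\big(1-e^{\beta(t-\vartheta)}\big).$$

It follows that $P(t)=[-\rho(t),\rho(t)]$ and that $S(t,\cdot)$ is convex at infinity.

The Hamiltonian is continuously differentiable in $z$. Its second derivative is $(1+z^2)^{-1}-p^2$ for $|pz|<\beta$, and $(1+z^2)^{-1}$ for $|pz|>\beta$. For $p\ne0$, it is therefore convex exactly when $p^2+\beta^2\le1$. By Theorem 1, $E$ is convex if and only if

$$\rho(t_0)^2+\beta^2\le1.$$

Again no $E(t)$ is convex, since it projects onto the double cone $|v|\le\beta|z|$.

**Remark 8.** In both examples, replacing $Z$ by a large ball containing all motions destroys the convexity of $E$ whenever the sets $E(t)$ become nonconvex on that ball (Theorem 2). The feasible elements and their costs do not change. Convexity of the epigraph thus depends on the chosen domain $X$, and an inactive state constraint may destroy it.

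## 6. Application to Bilinear Systems (a Compact State Set)

Let $Z$ be a convex compactum with nonempty interior, and let

$$f=g_0(t,z)+\sum_{i=1}^m u^{(i)}g_i(t,z),\qquad\omega=\sum_{i=1}^m c_i(t)\big(u^{(i)}\big)^2+h(t,z),\qquad U=\prod_{i=1}^m[u_-^{(i)},u_+^{(i)}].\tag{19}$$

Here every $g_i(t,\cdot)$ is affine, $c_i(t)>0$ and $u_-^{(i)}<u_+^{(i)}$. Assumptions (i)–(iii) remain in force. We also assume that, for almost every $t$, none of $g_1(t,\cdot),\dots,g_m(t,\cdot)$ vanishes identically.

Put $\bar u_i=\max\{|u_-^{(i)}|,|u_+^{(i)}|\}$. Suppressing $t$, we have

$$H(z,p)=h(z)+\langle p,g_0(z)\rangle+\sum_{i=1}^m\gamma_i(\langle p,g_i(z)\rangle),\qquad\gamma_i(\lambda)=\min_{u_-^{(i)}\le a\le u_+^{(i)}}(c_ia^2+\lambda a).\tag{20}$$

Since $Z$ is compact, $P(t)=\mathbb R^n$ and convexity at infinity is automatic. By Theorem 1, $E$ is convex if and only if, for almost every $t$, function (20) is convex on $Z$ for all $p$.

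**Theorem 4.** *Under the assumptions of this section, the following statements hold.*

(a) *If $E$ is convex, then for almost every $t$*

$$g_i(t,z)=\ell_i(t,z)\,d_i(t)\quad(i=1,\dots,m),\tag{21}$$

*where $d_i(t)\in\mathbb R^n$ and $\ell_i(t,\cdot)$ is a scalar affine function, positive in the interior of $Z$. In particular, the matrix of each bilinear term has rank at most one.*

(b) *Suppose that, for almost every $t$, representation (21) holds and the function*

$$z\mapsto h(t,z)+2\sum_{i=1}^m c_i(t)\,\bar u_i^2\,\ln\ell_i(t,z)\tag{22}$$

*is convex in the interior of $Z$. Then $E$ is convex.*

(c) *If $E$ is convex, then (22) is convex in the interior of $Z$ for almost every $t$ at which $d_1(t),\dots,d_m(t)$ are linearly independent.*

The logarithm comes from the following lemma, in which $t$ is fixed.

**Lemma 6.** *Let $h$ be continuous on $Z$, and let $\ell_1,\dots,\ell_m$ be affine and positive in the interior of $Z$. Then $h+\sum_i\gamma_i(\alpha_i\ell_i)$ is convex on $Z$ for all $\alpha\in\mathbb R^m$ if and only if (22) is convex in the interior of $Z$.*

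*Proof.* The function $\gamma_i$ is continuously differentiable. It equals $-\lambda^2/(4c_i)$ on the interval where $-\lambda/(2c_i)\in[u_-^{(i)},u_+^{(i)}]$, and it is affine on each side of that interval.

If $\xi>0$ and $\alpha_i\xi$ lies in the interval, then $\alpha_i^2/(2c_i)\le2c_i\bar u_i^2/\xi^2$. Therefore $\gamma_i(\alpha_i\xi)-2c_i\bar u_i^2\ln\xi$ is convex for $\xi>0$. Composing these functions with the $\ell_i$ and adding them to (22) proves sufficiency.

Conversely, fix an interior point $z_0$ and numbers $a_i\in(u_-^{(i)},u_+^{(i)})$. Take $\alpha_i=-2c_ia_i/\ell_i(z_0)$. Near $z_0$,

$$\gamma_i(\alpha_i\ell_i(z))=-c_ia_i^2\,\ell_i(z)^2/\ell_i(z_0)^2.$$

Convexity gives, for every direction $e$,

$$\liminf_{\delta\to0}\frac{h(z_0+\delta e)+h(z_0-\delta e)-2h(z_0)}{\delta^2}\ge2\sum_i c_ia_i^2\,\frac{\langle\nabla\ell_i,e\rangle^2}{\ell_i(z_0)^2}.$$

Let $a_i^2\to\bar u_i^2$. We find that the lower second symmetric derivative of (22) is nonnegative at every interior point and in every direction. By Schwarz's classical criterion, a continuous function with this property is convex. ∎

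*Proof of Theorem 4.* Fix a $t$ at which (20) is convex for all $p$. The limit of $H(z,\lambda p)/\lambda$ as $\lambda\to\infty$ is convex in $z$. Up to an affine function, it equals

$$-\frac12\sum_i\big(u_+^{(i)}-u_-^{(i)}\big)\,|\langle p,g_i(z)\rangle|.$$

Every term is concave, so every term must be affine on $Z$. Hence, for each $p$, the function $\langle p,g_i(\cdot)\rangle$ does not change sign on $Z$.

If $g_i$ took nonzero values $v,v'$ on different rays from the origin, the choice $p=v/|v|-v'/|v'|$ would produce a change of sign. Thus $g_i(Z)$ lies on one ray. This gives (21) with $\ell_i\ge0$ on $Z$. Since $\ell_i\not\equiv0$, it is positive in the interior, and (a) follows.

Under (21), the last sum in (20) is $\sum_i\gamma_i(\alpha_i\ell_i)$ with $\alpha_i=\langle p,d_i\rangle$. If the $d_i$ are independent, every $\alpha\in\mathbb R^m$ occurs. Statements (b) and (c) now follow from Lemma 6. ∎

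Finally, consider the problem of (Kryazhimskii, 2001, Sec. 6). There $m=n$, $g_i(t,z)=z^{(i)}b_i(t)$ and $h(t,z)=\sum_i h_i(t,z^{(i)})$, where $b_i(t)$ is the $i$-th column of a matrix. Let $[z_-^{(i)},z_+^{(i)}]$ be the range of $z^{(i)}$ on $Z$. In this case independence of the columns is not needed.

**Corollary 1.** *For this problem, let the assumptions of the present section hold. In particular, $Z$ has nonempty interior, $u_-^{(i)}<u_+^{(i)}$, and $b_i(t)\ne0$ for almost every $t$. Then $E$ is convex if and only if, for each $i$, the interval $(z_-^{(i)},z_+^{(i)})$ does not contain $0$ and the function*

$$\xi\mapsto h_i(t,\xi)+2c_i(t)\,\bar u_i^2\ln|\xi|\tag{23}$$

*is convex on this interval for almost every $t$.*

*Proof.* The sign condition is necessary by Theorem 4(a), so assume that it holds. Up to an affine term,

$$H(z,p)=\sum_i\big[h_i(z^{(i)})+\gamma_i(\langle p,b_i\rangle z^{(i)})\big].$$

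Every point of $(z_-^{(i)},z_+^{(i)})$ is the $i$-th coordinate of an interior point of $Z$. Hence the sum is convex on $Z$ if and only if each term is convex on its interval. For each $i$, the number $\langle p,b_i\rangle$ takes all real values. It remains to apply Lemma 6 in dimension one, with $\ell(\xi)=|\xi|$. ∎

**Remark 9.** For twice differentiable $h_i$, convexity of (23) means that $h_i''(t,\xi)\,\xi^2\ge2c_i(t)\,\bar u_i^2$. For positive controls this is inequality (68) in Condition 1 of (Kryazhimskii, 2001), with its right-hand side read as $2c_i(t)(u_+^{(i)})^2$. Under the hypotheses of Corollary 1, that inequality is therefore necessary as well as sufficient, including the constant $2$. The positivity of the controls required there can be dropped.
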